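\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\sset}[1]{\mathbb{#1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Larger Secret Rates for Additive Access Structures via Layered Binning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secret sharing from a finite memoryless source and one-way public communication when the access structure grows over time, in the Additive Access Structure (AAS) model of Miller and Chou. We prove a single-letter achievability theorem that contains theirs as the case of one layer. It includes a rate formula that depends only on the current access structure. For some sources this formula equals the capacity, while their rate is zero and the best single-letter rate known to us for a fixed access structure is smaller by an arbitrarily large factor. Applied to blocks of source symbols, the theorem gives the capacity region, in multi-letter form, for every source, whether or not the dealer knows the AAS in advance. For sources made of independent dealer--participant links, we obtain the capacity region in closed form for every AAS defined by nested linear codes, and we achieve a fraction $2^{1-L}$ of the known upper bound for every AAS on $L$ participants. In the worst case, this fraction is optimal up to a factor $2L^2$. We also show that knowing the AAS in advance can strictly help the dealer.
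\end{abstract}

\allowdisplaybreaks
\section{Introduction}
A secret sharing scheme \cite{Shamir,Blakley} lets authorized groups of participants recover a secret while hiding it from unauthorized groups. In one line of work, the private channels of the classical model are replaced by noisy resources \cite{Zou,Chou,SC}. In the source model, the dealer observes a random variable $Y$, a group $\B$ observes a correlated variable $X_\B$, and the dealer speaks over a public channel. For a fixed access structure with authorized groups $\sset A$ and unauthorized groups $\sset U$, the best general single-letter rate known to us is
\begin{equation}\label{eq:static}
\sup_{Q-V-Y-X_{\set L}}\Big[\min_{\A\in\sset A}I(V;X_\A|Q)-\max_{\U\in\sset U}I(V;X_\U|Q)\Big],
\end{equation}
where $\set L$ is the set of all participants. This rate follows from the work of Tavangaran, Boche, and Schaefer \cite{TBS}, who also give a multi-letter capacity formula. Sultana and Chou \cite{SC} achieve it with explicit codes for binary $Y$.

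Access structures that change over time have been studied with private channels, e.g., in \cite{BCDV,CT,KNY}. Miller and Chou \cite{MC} brought this question to the source model. In their Additive Access Structure (AAS), new groups become authorized at each time $t$, the source is observed only once, and all public messages remain visible. They prove that a dealer who does not know the future access structures achieves
\begin{equation}\label{eq:MC}
R_t=\Big[\min_{\U\in\sset U_t}H(Y|X_\U)-\max_{\A\in\sset A_t}H(Y|X_\A)\Big]^+
\end{equation}
at every time $t$. They also prove that \eqref{eq:MC} is optimal for threshold access structures when the participants hold independent uniform keys of equal size.

In this paper, we improve on \eqref{eq:MC}. The strategy of \cite{MC} bins the dealer's observation as a whole, so its rate vanishes as soon as one unauthorized group has as much information about $Y$ as one authorized group. This happens even if the two groups know different parts of $Y$. We instead derive several layers $V_1,\dots,V_m$ from $Y$ and bin them separately. A single secret is extracted from all layers, and different layers may protect it against different unauthorized groups. The resulting rate still depends only on the current access structure.

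For example, let $Y$ consist of two uniform bits. Participant 1 sees the first bit, participant 2 sees the second, and participant 3 sees each bit with probability $q\le 1/2$. Suppose that $\{1,2\}$ becomes authorized at $t=1$ and $\{3\}$ at $t=2$. At $t=2$, the rate \eqref{eq:MC} is zero, and \eqref{eq:static} is at most $q^2$ even if the first time step is ignored. Two layers achieve $q$, and they attain the capacity at both time steps.

We then prove that the general form of our strategy, applied to blocks of source symbols, exhausts the capacity region for every source. For sources made of independent links, we determine this region in closed form whenever the AAS is defined by nested linear codes, which extends the capacity result of \cite{MC}. We also show that two conclusions of \cite{MC} about threshold structures fail for general ones, already for equal independent keys. First, growth can be very costly: there is an AAS with $2^L-1$ time steps, each of capacity one in isolation, whose rates sum to at most $2L^2$. Second, a dealer who knows the AAS in advance can do strictly better than one who does not.

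Our proofs build on several known ideas. Treating components separately against different eavesdroppers was used for parallel compound wiretap channels by Liu, Prabhakaran, and Vishwanath \cite{LPV}; see also \cite{CE}. Our binning lemma is an entropy version, valid at all rates, of the distributed binning and hashing results in \cite{YAG,Chou}. Releasing bin indices piece by piece comes from \cite{MC}. We pass from weak to strong secrecy as Maurer and Wolf \cite{MW} do, and we remove the dealer's private randomness with a lemma of Li and El Gamal \cite{LE}. For independent links, we use coset coding \cite{OW} and the replicated sharing of \cite{ISN}. An exponential lower bound on share size is known for evolving secret sharing \cite{Mazor}. In that model the secret is fixed and participants arrive one at a time, whereas our bound allows a new secret and a new public message at every step.

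The paper proceeds as follows. Section \ref{sec:problem} defines the model, and Section \ref{sec:results} states the results. Section \ref{sec:proof} proves the achievability theorem, and Section \ref{sec:conclusion} concludes. The other proofs are in the appendix.

\section{Problem Statement}\label{sec:problem}
Notation: All random variables have finite alphabets, and logarithms are in base two. $[a,b]$ is the set of integers from $a$ to $b$, and $[x]^+\triangleq\max(x,0)$. For an index set $\J$, we write $V_\J\triangleq(V_i)_{i\in\J}$ and $r(\J)\triangleq\sum_{i\in\J}r_i$, and $\J^c$ is the complement of $\J$. $\sset V(p,p')\triangleq\sum_x|p(x)-p'(x)|$ is the variational distance.

\begin{definition}[\cite{MC}]
An AAS on $\set L\triangleq[1,L]$ is a sequence $(\sset A_t,\sset U_t)_{t\in[1,T]}$ of pairs of disjoint families of subsets of $\set L$ such that each $\sset A_t$ is closed under taking supersets, $\emptyset\ne\sset A_1\subsetneq\dots\subsetneq\sset A_T$, and $\sset U_1\supseteq\dots\supseteq\sset U_T$.
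\end{definition}

We assume $\sset U_T\neq\emptyset$, so that there is a secrecy constraint at every step. Then $T\le 2^L-1$.

To describe what the dealer knows in advance, we fix a family $\mathfrak F$ of AASs that may occur. A \emph{history} is a nonempty prefix of a member of $\mathfrak F$. The histories form a finite set $\set W$. We write $v\preceq w$ if $v$ is a prefix of $w$, and $(\sset A_w,\sset U_w)$ for the last access structure in $w$. If $\mathfrak F$ contains all AASs, the dealer knows nothing about the future. If $\mathfrak F$ has one member, the dealer knows everything, and histories are simply time steps.

\begin{definition}
Consider a memoryless source with distribution $p\triangleq p_{YX_{\set L}}$, where the dealer observes $Y^n$ and participant $l$ observes $X_l^n$. A secret sharing strategy of length $n$ for $\mathfrak F$ specifies, for each $w\in\set W$,
\begin{itemize}
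\item a secret $S_w=e_w(Y^n)$ in a finite alphabet $\set S_w$;
\item a message $M_w=f_w(Y^n)$, which is made public when history $w$ is reached;
\item for each $\A\in\sset A_w$, an estimate $\hat S_w(\A)$ computed from $X_\A^n$ and $M^w\triangleq(M_v)_{v\preceq w}$.
\end{itemize}
\end{definition}

As in \cite{MC}, the encoders are deterministic. Indexing them by histories does not change the model of \cite{MC}, since the dealer can record each access structure in its message.

\begin{definition}\label{def:ach}
A nonnegative tuple $(R_w)_{w\in\set W}$ is achievable if there is a sequence of strategies such that, for every $w\in\set W$, $\liminf_{n}\frac1n\log|\set S_w|\ge R_w$ and
\begin{align}
\lim_{n\to\infty}\max_{\A\in\sset A_w}\sset P[\hat S_w(\A)\ne S_w]&=0,\tag{Reliability}\\
\lim_{n\to\infty}\max_{\U\in\sset U_w}I(S_w;M^w,X_\U^n)&=0,\tag{Secrecy}\\
\lim_{n\to\infty}\log|\set S_w|-H(S_w)&=0.\tag{Secret Uniformity}
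\end{align}
The capacity region $\set C$ is the set of achievable tuples. It is closed, by a diagonal argument.
\end{definition}

By \cite[Theorem 2]{MC}, which rests on \cite{Chou}, every achievable tuple satisfies
\begin{equation}\label{eq:upper}
R_w\le\overline R_w\triangleq\min_{\U\in\sset U_w}\min_{\A\in\sset A_w}I(Y;X_\A|X_\U),\quad\forall w\in\set W.
\end{equation}

\section{Results}\label{sec:results}
A \emph{layering} is a tuple $V=(V_1,\dots,V_m)$ such that $V-Y-X_{\set L}$ is a Markov chain. For $r\in\sset R_{\ge0}^m$, $\D\subseteq[1,m]$, and $\B\subseteq\set L$, define
\begin{align*}
F_r(\D,\B)&\triangleq\min_{\D\subseteq\J\subseteq[1,m]}\big[H(V_\J|X_\B)+r(\J^c)\big],\\
\Delta_r(\D,\B)&\triangleq F_r(\D,\B)-F_r(\emptyset,\B).
\end{align*}
We will see that $\Delta_r(\D,\B)$ is the uncertainty of group $\B$ about $V_\D$ once a bin index of rate $r_i$ has been published for each layer $i$.

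\begin{theorem}[Achievability]\label{thm:ach}
Consider any source $p$ and any family $\mathfrak F$, for instance the family of all AASs.
\begin{enumerate}
\item[(i)] For every layering, the tuple $(R_w)_{w\in\set W}$ is achievable, where
\begin{equation}\label{eq:main}
R_w=\min_{\U\in\sset U_w}\ \max_{\I\subseteq[1,m]}\Big[H(V_\I|V_{\I^c},X_\U)-\sum_{i\in\I}\max_{\A\in\sset A_w}H(V_i|V_{[1,i-1]},X_\A)\Big].
\end{equation}
\item[(ii)] More generally, let $\set R(p)$ be the set of nonnegative tuples for which there are a layering, sets $\D_w\subseteq[1,m]$, and vectors $r_w\in\sset R_{\geq0}^m$, with $r_v\le r_w$ componentwise whenever $v\preceq w$, such that for every $w\in\set W$,
\[
\max_{\A\in\sset A_w}\Delta_{r_w}(\D_w,\A)=0,\qquad R_w\le\min_{\U\in\sset U_w}\Delta_{r_w}(\D_w,\U).
\]
Then $\set R(p)\subseteq\set C$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof}.
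\end{proof}

The layering is chosen once, before the first time step. After that, \eqref{eq:main} depends on the history only through the current access structure. The choice $m=1$, $V_1=Y$ gives \eqref{eq:MC}, which is \cite[Theorem 1]{MC}. The choice $(V_1,V_2)=(Q,V)$, with $\I=\{2\}$ for every $\U$, gives the expression maximized in \eqref{eq:static}. Letting $\I$ depend on $\U$ improves strictly on both.

\begin{example}
Let $Y=(Y_1,Y_2)$ be two independent uniform bits, $X_1=Y_1$, and $X_2=Y_2$. Let $X_3$ be obtained from $Y$ by erasing each bit independently with probability $1-q$, where $0<q<1$. The minimal authorized groups are $\{1,2\}$ at $t=1$, and $\{1,2\}$ and $\{3\}$ at $t=2$. All groups that are not authorized are unauthorized.

Take $(V_1,V_2)=(Y_1,Y_2)$. At $t=1$, the maxima over $\A$ in \eqref{eq:main} vanish, so $R_1=\min_{\U\in\sset U_1}H(Y|X_\U)=1-q$. At $t=2$, both maxima equal $1-q$. Choosing $\I=\{2\}$ against $\{1\}$ and $\emptyset$, and $\I=\{1\}$ against $\{2\}$, gives $R_2=q$. Both rates meet \eqref{eq:upper}.

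In comparison, \eqref{eq:MC} gives $R_2=[2q-1]^+<q$. To bound \eqref{eq:static} for $(\sset A_2,\sset U_2)$, let $x\triangleq\max_iI(V;Y_i|Q)$, which is the maximum over $\U$. Since $I(V;Y|Q)\le1+x$,
\[
I(V;X_3|Q)-x\le q^2(1+x)+2q(1-q)x-x\le q^2 .
\]
Hence \eqref{eq:main} exceeds \eqref{eq:static} by a factor of at least $1/q$.
\end{example}

The next theorem shows that no strategy does better than Theorem \ref{thm:ach} applied to blocks. Let $p^k$ be the distribution of $(Y^k,X_{\set L}^k)$.

\begin{theorem}[Converse]\label{thm:conv}
For every source $p$ and every family $\mathfrak F$, the capacity region $\set C$ is the closure of $\bigcup_{k\ge1}\frac1k\set R(p^k)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:conv}.
\end{proof}

This characterization is multi-letter. We now give a class of problems for which the region has a closed form.

\begin{definition}
A source has \emph{independent links} if $Y=(Y_1,\dots,Y_L)$ and the pairs $(Y_l,X_l)$, $l\in\set L$, are mutually independent. We then write $h_l\triangleq I(X_l;Y_l)$, so that $I(Y;X_\A|X_\U)=h(\A\setminus\U)$. The source consists of \emph{unit keys} if, in addition, each $X_l=Y_l$ is a uniform bit.
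\end{definition}

\begin{definition}
A family $\mathfrak F$ is \emph{linear} if there are a finite field $\sset F$ and linear codes $\Gamma_w\subseteq\sset F^L$, $w\in\set W$, such that $\Gamma_v\supseteq\Gamma_w$ whenever $v\preceq w$, and $\A\in\sset A_w$ if and only if no nonzero word of $\Gamma_w$ vanishes on $\A$. There is no further condition on $\sset U_w$.
\end{definition}

\begin{theorem}[Capacity Result]\label{thm:cap}
For a source with independent links and a linear family $\mathfrak F$, the capacity region consists of all nonnegative tuples with
\[
R_w\le\min_{\U\in\sset U_w}\min_{\A\in\sset A_w}\sum_{l\in\A\setminus\U}I(X_l;Y_l),\quad\forall w\in\set W.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:cap}.
\end{proof}

Nested Reed--Solomon codes show that the family of all threshold AASs is linear, so Theorem \ref{thm:cap} contains \cite[Theorem 3]{MC}. Their direct sums cover structures that impose a separate threshold on each part of a fixed partition of $\set L$. For instance, take six unit keys split into two parts of three, let the authorized groups be those with at least two members in each part, and let all other groups be unauthorized. The capacity is one, while \eqref{eq:MC} is zero.

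For a general AAS, the bound \eqref{eq:upper} cannot be met at all time steps at once. The next theorem determines the worst-case loss up to a polynomial factor.

\begin{theorem}[Worst-Case Rates]\label{thm:worst}
\mbox{}
\begin{enumerate}
\item[(i)] For every source with independent links, there is one layering for which \eqref{eq:main} is at least $2^{1-L}\,\overline R_w$ at every history of every AAS.
\item[(ii)] For unit keys, there is an AAS with $T=2^L-1$ in which every access structure, taken alone, has capacity $\overline R_t=1$, but every achievable tuple satisfies $\sum_{t=1}^TR_t\le2L^2$, even if the dealer knows the AAS in advance.
\end{enumerate}
Hence no strategy can replace the fraction $2^{1-L}$ in (i) by more than $2L^2/(2^L-1)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:worst}.
\end{proof}

In Theorem \ref{thm:cap}, advance knowledge of the AAS is of no use to the dealer. To see that this is not always so, consider the following $L-1$ AASs. At $t=1$, the minimal authorized groups are $\{l,L\}$, $l\in[1,L-1]$. At $t=2$, in the $j$th AAS, $j\in[1,L-1]$, all groups containing $j$ become authorized as well. All groups that are not authorized are unauthorized.

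\begin{theorem}[Advance Knowledge]\label{thm:know}
Consider unit keys and $L\ge4$. For each of these AASs alone, $(R_1,R_2)=(1/2,1)$ is achievable. For the family of all $L-1$ of them, every achievable tuple satisfies
\[
(L-1)R_1+\sum_{j=1}^{L-1}R_{2,j}\le L,
\]
where $R_{2,j}$ is the rate at $t=2$ in the $j$th AAS. In particular, $R_1=1/2$ forces $\min_jR_{2,j}\le\frac12+\frac1{L-1}<1$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:know}.
\end{proof}

\section{Proof of Theorem \ref{thm:ach}}\label{sec:proof}
We first reduce achievability to conditions on entropies. In the next proposition, $Q_w$ plays the role of a public message and $K_w$ that of a raw key, and both may be generated with private randomness. We write $Q^w\triangleq(Q_v)_{v\preceq w}$.

\begin{proposition}\label{prop:red}
Let $(R_w)_{w\in\set W}$ be nonnegative. Suppose that for every $k$ there is a channel from $Y^k$ to variables $(Q_w,K_w)_{w\in\set W}$ such that, as $k\to\infty$, for all $w\in\set W$, $\A\in\sset A_w$, and $\U\in\sset U_w$,
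\begin{equation}\label{eq:weak}
H(K_w|Q^w,X_\A^k)=o(k),\qquad H(K_w|Q^w,X_\U^k)\ge kR_w-o(k).
\end{equation}
Then $(R_w)_{w\in\set W}$ is achievable.
\end{proposition}

Sections \ref{sec:strategy}--\ref{sec:secrecy} prove Proposition \ref{prop:red}. Section \ref{sec:rates} constructs variables that satisfy \eqref{eq:weak} by layered binning.

\subsection{Secret Sharing Strategy}\label{sec:strategy}
We begin by making $Q_w$ and $K_w$ deterministic functions of the dealer's observation. We use the conditional form of the strong functional representation lemma \cite[Theorem 1 and (2)]{LE}. It states that any triple $(Y^k,P,O)$ can be realized with $O$ a function of $(Y^k,P,Z)$, where the seed $Z$ is independent of $(Y^k,P)$ and
\begin{equation}\label{eq:sfrl}
H(O|P,Z)\le I(Y^k;O|P)+\log\big(I(Y^k;O|P)+1\big)+4.
\end{equation}
We may take $Z$ to be finite, by identifying it with the map from $(Y^k,P)$ to $O$ that it determines.

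For each $w$, apply this lemma to $(P,O)=((Q_v)_{v\prec w},Q_w)$ and to $(P,O)=(Q^w,K_w)$. Regenerate all variables along the histories, with seeds that are independent of each other and of the source. For each $w$, the distribution of $(Y^k,X_{\set L}^k,Q^w,K_w)$ is unchanged. From now on, $Z$ denotes the collection of all seeds.

Let $O$ be either $Q^w$ or $(Q^w,K_w)$. It is generated in at most $2^L$ steps, so \eqref{eq:sfrl} and the chain rule give
\[
H(O|Z)\le I(Y^k;O)+\gamma,\qquad\gamma\triangleq2^L\big(\log(k\log|\set Y|+1)+4\big)=o(k).
\]
Since $O$ is a function of $(Y^k,Z)$ and $Z$ is independent of the source, $I(Y^k;Z|O)=H(O|Z)-I(Y^k;O)\le\gamma$. For the same reasons, for every group $\B$,
\[
H(O|X_\B^k,Z)=I(Y^k;O,Z|X_\B^k)=I(Y^k;O|X_\B^k)+I(Y^k;Z|O,X_\B^k).
\]
By the Markov chain $X_\B^k-Y^k-(O,Z)$, the last term is at most $I(Y^k,X_\B^k;Z|O)=I(Y^k;Z|O)\le\gamma$. Subtracting the identities for the two choices of $O$, we have
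\begin{align*}
H(K_w|Q^w,X_\B^k,Z)&=I(Y^k;K_w|Q^w,X_\B^k)+o(k)\\
&\overset{(a)}{=}H(K_w|Q^w,X_\B^k)-H(K_w|Q^w,Y^k)+o(k)\\
&\overset{(b)}{=}H(K_w|Q^w,X_\B^k)+o(k),
\end{align*}
where (a) holds by the same Markov chain, and (b) holds by \eqref{eq:weak}, because $H(K_w|Q^w,Y^k)=H(K_w|Q^w,Y^k,X_\A^k)\le H(K_w|Q^w,X_\A^k)$ for any $\A\in\sset A_w$.

Thus \eqref{eq:weak} still holds when $Z$ is added to the conditioning. For each fixed value of $Z$, all $Q_w$ and $K_w$ are deterministic functions of $Y^k$. Fix $\epsilon>0$, take $k$ large, and concatenate finitely many blocks with fixed seed values whose empirical distribution is close enough to that of $Z$. Entropies add over independent blocks. After renaming the total length $k$, we obtain deterministic functions $Q_w,K_w$ of $Y^k$ such that, for all $w\in\set W$, $\A\in\sset A_w$, and $\U\in\sset U_w$,
\begin{equation}\label{eq:det}
H(K_w|Q^w,X_\A^k)\le k\epsilon,\qquad H(K_w|Q^w,X_\U^k)\ge k(R_w-\epsilon).
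\end{equation}

Keep $k$ fixed and split the $n$ observations into $N\triangleq\lfloor n/k\rfloor$ blocks, discarding the remainder. Let $Q_w^N$ and $K_w^N$ list the values of $Q_w$ and $K_w$ on these blocks.

Encoding at the dealer: At history $w$, publish $Q_w^N$ and, for each $\A\in\sset A_w$, an index of $\lfloor2Nk\epsilon\rfloor$ bits computed from $K_w^N$. Set $S_w\triangleq\psi_w(K_w^N)$, where $\psi_w$ has output length
\[
\ell_w\triangleq\big\lfloor Nk\,[R_w-(2\cdot4^L+3)\epsilon]^+\big\rfloor
\]
bits. The indices and the maps $\psi_w$ are chosen below.

Decoding for $\A\in\sset A_w$: Estimate $K_w^N$ from $X_\A^n$ and the public messages, and apply $\psi_w$.

\subsection{Proof of Reliability}
Group $\A$ knows $(Q^w,X_\A^k)$ on every block, and the blocks are independent and identically distributed. By \eqref{eq:det}, the rate $2k\epsilon$ per block of its index is strictly larger than $H(K_w|Q^w,X_\A^k)$. By the Slepian--Wolf theorem \cite{SW}, the index can be chosen as a deterministic function of $K_w^N$ so that $\A$ recovers $K_w^N$, and hence $S_w$, with error probability tending to zero. We fix such a choice for every $w$ and $\A$.

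\subsection{Proof of Secrecy}\label{sec:secrecy}
We use the privacy amplification argument of \cite{BBCM,MW}. Fix $w$ with $\ell_w>0$, the other case being trivial, and fix $\U\in\sset U_w$. Apart from the discarded observations, which are independent of everything else, the view of $\U$ is $(E,C)$. Here $E$ lists $(Q^w,X_\U^k)$ on all blocks, and $C$ lists the indices sent at all $v\preceq w$. There are at most $4^L$ such indices, so $C$ has $b\le2\cdot4^LNk\epsilon$ bits.

Let $\lambda\triangleq Nk(R_w-2\epsilon)$. Let $p'(\kappa,e,c)$ equal the joint distribution $p(\kappa,e,c)$ of $(K_w^N,E,C)$ when $p(\kappa|e)\le2^{-\lambda}$, and zero otherwise. By \eqref{eq:det} and Hoeffding's inequality, the removed mass $\delta_N$ decays exponentially in $N$.

Draw the values $\psi_w(\kappa)$ independently and uniformly. The messages do not depend on this choice. For fixed $(s,e,c)$, the sum $\sum_{\kappa:\psi_w(\kappa)=s}p'(\kappa,e,c)$ has mean $2^{-\ell_w}p'(e,c)$ and variance at most
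\[
2^{-\ell_w}\sum_\kappa p'(\kappa,e,c)^2\le2^{-\ell_w-\lambda}p(e)p(e,c).
\]
Therefore,
\begin{align*}
\sset E\big[\sset V(p_{S_wEC},p_{S_w}^{(\mathrm{unif})}p_{EC})\big]
&\overset{(a)}{\le}2\delta_N+2^{(\ell_w-\lambda)/2}\sum_{e,c}\sqrt{p(e)p(e,c)}\\
&\overset{(b)}{\le}2\delta_N+2^{(\ell_w+b-\lambda)/2}\\
&\le2\delta_N+2^{-Nk\epsilon/2},
\end{align*}
where (a) holds by the triangle inequality and Jensen's inequality, and (b) holds by the Cauchy--Schwarz inequality. Summing over the finitely many pairs $(w,\U)$, we can fix maps $\psi_w$ for which all these distances are at most some $\delta$ that decays exponentially in $N$.

We can then couple $S_w$ with a uniform variable that is independent of $(E,C)$ and differs from $S_w$ with probability at most $\delta$. For $\delta\le1/2$, Fano's inequality gives
\[
\ell_w-H(S_w|E,C)\le\delta\ell_w+H_2(\delta)\to0,
\]
where $H_2$ is the binary entropy. The left-hand side equals $(\log|\set S_w|-H(S_w))+I(S_w;M^w,X_\U^n)$, so secrecy and uniformity both hold. Since $\set C$ is closed, letting $\epsilon\to0$ proves Proposition \ref{prop:red}.

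\subsection{Achievable Rates}\label{sec:rates}
Fix a layering, and generate $V^k$ by passing $Y^k$ through the memoryless channel $p_{V|Y}$. For each layer $i$, attach a sufficiently long binary string $g_i(v_i^k)$ to every sequence $v_i^k$. For $r\in\sset R_{\ge0}^m$, let $G_r$ list the first $\lceil kr_i\rceil$ bits of $g_i(V_i^k)$, for all $i\in[1,m]$.

\begin{lemma}\label{lem:bin}
Given finitely many vectors $r$, the strings can be chosen for each $k$ so that, for all these $r$, all $\D\subseteq[1,m]$, and all $\B\subseteq\set L$,
\[
H(V_\D^k,G_r|X_\B^k)=kF_r(\D,\B)+o(k).
\]
\end{lemma}
\begin{proof}
Fix $r,\D,\B$, and write $F\triangleq F_r(\D,\B)$ and $H_g\triangleq H(V_\D^k,G_r|X_\B^k)$ for a given choice $g$ of the strings. For every $\J\supseteq\D$, the pair $(V_\D^k,G_r)$ is determined by $V_\J^k$ and the bin indices of the layers outside $\J$. Hence
\begin{equation}\label{eq:binup}
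H_g\le kF+m\quad\text{for every }g.
\end{equation}

For the lower bound, draw all strings independently and uniformly. Let $\pi_g(v^k,x^k)\le1$ be the conditional probability, given $X_\B^k=x^k$, that $(V_\D^k,G_r)$ takes the value produced by $v^k$. Then $H_g=\sset E[-\log\pi_g(V^k,X_\B^k)]$. Consider a sequence that agrees with $v^k$ on exactly the layers in $\J$. It cannot produce the same value unless $\J\supseteq\D$, and in that case it does so with probability at most $2^{-kr(\J^c)}$ over $g$. Thus
\[
\sset E_g[\pi_g(v^k,x^k)]\le\sum_{\J\supseteq\D}p(v_\J^k|x^k)\,2^{-kr(\J^c)}.
\]
For $\epsilon>0$, let $\set T$ be the set of pairs $(v^k,x^k)$ with $p(v_\J^k|x^k)\le2^{-k(H(V_\J|X_\B)-\epsilon)}$ for every $\J$. Its probability tends to one by the law of large numbers. On $\set T$, the last sum is at most $2^{m-k(F-\epsilon)}$. Using Jensen's inequality on $\set T$, and $-\log\pi_g\ge0$ elsewhere, we have
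\[
\sset E_g[H_g]\ge\sset P[\set T]\,\big(k(F-\epsilon)-m\big).
\]
As $\epsilon$ is arbitrary, the difference $kF+m-H_g$ has expectation $o(k)$, and it is nonnegative by \eqref{eq:binup}. The sum of these differences over the finitely many triples $(r,\D,\B)$ also has expectation $o(k)$. Any $g$ that minimizes this sum proves the lemma.
\end{proof}

To prove part (ii) of Theorem \ref{thm:ach}, apply Lemma \ref{lem:bin} to the vectors $r_w$, and set $Q_w\triangleq G_{r_w}$ and $K_w\triangleq V_{\D_w}^k$. Since $r_v\le r_w$ for $v\preceq w$, the variable $Q_w$ determines $Q^w$. Using the lemma with $\D=\D_w$ and with $\D=\emptyset$, we get
\[
H(K_w|Q^w,X_\B^k)=k\Delta_{r_w}(\D_w,\B)+o(k)
\]
for every group $\B$. Hence \eqref{eq:weak} holds, and Proposition \ref{prop:red} applies.

To prove part (i), choose
\[
\D_w\triangleq[1,m],\qquad r_{w,i}\triangleq\max_{\A\in\sset A_w}H(V_i|V_{[1,i-1]},X_\A).
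\]
These rates are nondecreasing along histories because the authorized family grows. Substituting $\I=\J^c$ in the definition of $F_{r_w}(\emptyset,\B)$ gives
\begin{equation}\label{eq:delta}
\Delta_{r_w}([1,m],\B)=\max_{\I\subseteq[1,m]}\big[H(V_\I|V_{\I^c},X_\B)-r_w(\I)\big].
\end{equation}
For $\A\in\sset A_w$, the chain rule gives $H(V_\I|V_{\I^c},X_\A)\le\sum_{i\in\I}H(V_i|V_{[1,i-1]},X_\A)\le r_w(\I)$, so \eqref{eq:delta} vanishes at $\B=\A$. Its minimum over $\B\in\sset U_w$ is \eqref{eq:main}. Part (i) now follows from part (ii).

\section{Concluding Remarks}\label{sec:conclusion}
Binning several layers separately enlarges the rates of \cite{MC} for Additive Access Structures, with deterministic encoders and without knowledge of the future. On blocks of source symbols, it attains the whole capacity region. For independent links, all time steps can be served at capacity when the AAS comes from nested linear codes. For other AASs, growth can cost a factor exponential in $L$, and advance knowledge can help. Our general characterization is multi-letter and gives no bound on the block length needed to approach it. Our proof also uses random coding, so the question of explicit codes raised in \cite{MC} is not addressed. Closing the polynomial gap in Theorem \ref{thm:worst} is another open problem.

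\appendices
\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}
A strategy of length $\lfloor n/k\rfloor$ for $p^k$ is a strategy of length $n$ for $p$. By Theorem \ref{thm:ach}, the closed set $\set C$ therefore contains every $\frac1k\set R(p^k)$.

Conversely, consider strategies that achieve $(R_w)_{w\in\set W}$. Uniformity gives $\log|\set S_w|\le nH(Y)+o(1)$. By Fano's inequality and Definition \ref{def:ach}, for all $w\in\set W$, $\A\in\sset A_w$, and $\U\in\sset U_w$,
\begin{equation}\label{eq:fano}
H(S_w|M^w,X_\A^n)\le\eta_n,\qquad H(S_w|M^w,X_\U^n)\ge nR_w-\eta_n,
\end{equation}
for some $\eta_n=o(n)$.

Take the variables $M_v$ and $S_v$, $v\in\set W$, as the layers of a layering for $p^n$. At history $w$, give rate $H(M_v)$ to the layer $M_v$ and rate $\eta_n$ to the layer $S_v$ for each $v\preceq w$, and give rate zero to all other layers. These vectors $r_w$ are nondecreasing along histories. Let $\D_w$ consist of the layer $S_w$, let $\J_0$ consist of the layers $M_v$ with $v\preceq w$, and write $\phi_\B(\J)\triangleq H(V_\J|X_\B^n)+r_w(\J^c)$.

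Adding a layer of $\J_0$ to $\J$ never increases $\phi_\B$, so both minima in $\Delta_{r_w}(\D_w,\B)$ may be restricted to $\J\supseteq\J_0$. For such $\J$ and for $\A\in\sset A_w$, adding the layer $S_w$ does not increase $\phi_\A$, by \eqref{eq:fano}. Hence $\Delta_{r_w}(\D_w,\A)=0$. For $\U\in\sset U_w$,
\begin{align*}
\Delta_{r_w}(\D_w,\U)&\ge H(S_w,M^w|X_\U^n)-\phi_\U(\J_0)\\
&\ge H(S_w|M^w,X_\U^n)-2^L\eta_n\\
&\ge nR_w-(2^L+1)\eta_n.
\end{align*}
Thus $\big([R_w-(2^L+1)\eta_n/n]^+\big)_{w\in\set W}\in\frac1n\set R(p^n)$, and we let $n\to\infty$.\hfill$\square$

\section{Proof of Theorem \ref{thm:cap}}\label{app:cap}
The converse is \eqref{eq:upper}. For achievability, we verify \eqref{eq:weak} with $R_w=\overline R_w$. Number the participants so that $h_1\le\dots\le h_L$.

For each $l$, apply Lemma \ref{lem:bin} to the single layer $Y_l$ with the two rates $H(Y_l|X_l)$ and $H(Y_l)$. Let $P_l$ be the shorter bin index. The longer one has at most $kh_l+1$ further bits, which we encode injectively as $K^{(l)}\in\sset F^{d_l}$, where $d_l\triangleq\lceil(kh_l+1)/\log|\sset F|\rceil$. Both $P_l$ and $K^{(l)}$ are functions of $Y_l^k$. The lemma, with $\D=\emptyset$ and $\B=\{l\}$ or $\B=\emptyset$, gives
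\begin{equation}\label{eq:keys}
H(K^{(l)}|P_l,X_l^k)=o(k),\qquad H(K^{(l)}|P_l)=d_l\log|\sset F|-o(k).
\end{equation}
Let $K$ be the $L\times d_L$ matrix whose $l$th row is $K^{(l)}$ padded with zeros. Its $i$th column is supported in $\set L_i\triangleq\{l:d_l\ge i\}$, which is a final segment of $[1,L]$. Let $\Sigma_w$ list the cosets of the columns of $K$ modulo $\Gamma_w$, and set
\[
K_w\triangleq K,\qquad Q_w\triangleq(P_{\set L},\Sigma_w).
\]
Since the codes are nested, $Q_w$ determines $Q^w$.

If $\A\in\sset A_w$, a vector is determined by its coset and its coordinates in $\A$. Hence \eqref{eq:keys} gives $H(K|Q^w,X_\A^k)=o(k)$.

Now fix $\U\in\sset U_w$. Let $\nu_i$ be the dimension of the subcode of $\Gamma_w$ supported in $\set L_i\setminus\U$. Given the rows in $\U$, the coset of column $i$ takes at most $|\sset F|^{|\set L_i\setminus\U|-\nu_i}$ values. By \eqref{eq:keys} and the independence of the links,
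\begin{align*}
H(K|Q^w,X_\U^k)&\ge H(K|P_{\set L},Y_\U^k,X_\U^k)-H(\Sigma_w|Y_\U^k)\\
&\ge\Big(\sum_{l\notin\U}d_l-\sum_i\big(|\set L_i\setminus\U|-\nu_i\big)\Big)\log|\sset F|-o(k)\\
&=\sum_i\nu_i\log|\sset F|-o(k).
\end{align*}
We evaluate this sum by the greedy algorithm. Let $\rho(\B)$ be the rank of the columns indexed by $\B$ in a generator matrix of $\Gamma_w$, and let
\[
\J\triangleq\big\{l:\rho(\U\cup[1,l])>\rho(\U\cup[1,l-1])\big\}.
\]
Then $\J\cap\U=\emptyset$ and $\rho(\U\cup\J)=\rho(\set L)$, so $\U\cup\J\in\sset A_w$. Since $\set L_i$ is a final segment, $\nu_i=\rho(\set L)-\rho(\U\cup\set L_i^c)=|\J\cap\set L_i|$. Therefore,
\[
\sum_i\nu_i\log|\sset F|=\sum_{l\in\J}d_l\log|\sset F|\ge k\,h(\J)\ge k\overline R_w,
\]
and Proposition \ref{prop:red} completes the proof.\hfill$\square$

\section{Proof of Theorem \ref{thm:worst}}\label{app:worst}
\emph{Part (i).} Let $E_1,\dots,E_L$ be independent of each other and of the source, with $E_l$ uniform over the $2^{L-1}$ groups that contain $l$. The first layer is $E_{\set L}$. For each nonempty group $\set P$, there is a further layer $V^{(\set P)}\triangleq(Y_l)_{l:E_l=\set P}$. For every group $\B$, these further layers are conditionally independent given $(E_{\set L},X_\B)$, and
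\[
H(V^{(\set P)}|E_{\set L},X_\B)=2^{1-L}\Big(\sum_{l\in\set P}H(Y_l)-h(\B\cap\set P)\Big).
\]
Given $\U\in\sset U_w$, the group $\set P\triangleq\U^c$ is nonempty because $\set L$ is authorized. If $\I$ consists of the layer $V^{(\set P)}$ alone, the bracket in \eqref{eq:main} equals $2^{1-L}\min_{\A\in\sset A_w}h(\A\setminus\U)\ge2^{1-L}\,\overline R_w$.

\emph{Part (ii).} Identify each group $\B$ with the integer $\sum_{l\in\B}2^{l-1}$. At time $t\in[1,2^L-1]$, let $\theta\triangleq2^L-t$. The groups $\B\ge\theta$ are authorized and all others are unauthorized. This is an AAS. Removing one member from the group $\theta$ leaves an unauthorized group, so $\overline R_t=1$.

For one such access structure alone, the formula construction of \cite{BL} achieves rate one, as follows. Let $l_0$ be the smallest member of the group $\theta$, and let $s_{l_0}\triangleq X_{l_0}$. For $l>l_0$, let $s_l\triangleq s_{l-1}\oplus X_l$ if $l\in\theta$. If $l\notin\theta$, let $s_l\triangleq s_{l-1}$ and publish $s_{l-1}\oplus X_l$. The secret is $s_L$. The condition $\B\cap[1,l]\ge\theta\cap[1,l]$ is the conjunction (if $l\in\theta$) or the disjunction (if $l\notin\theta$) of $l\in\B$ and the same condition for $l-1$. By induction, $\B$ recovers $s_l$ when the condition holds, and otherwise $s_l$ is uniform and independent of $X_\B$ and the bits published up to step $l$.

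We turn to the bound on the sum. Index secrets and rates by $\theta$ instead of $t$. Let $\Pi_\theta$ be all messages sent up to and including time $2^L-\theta$, with $\Pi_{2^L}$ empty, and let $\mu_\theta\triangleq H(\Pi_\theta)-H(\Pi_{\theta+1})\ge0$. Let $Z_a$ be the observations of the group with number $a$. By \eqref{eq:fano},
\begin{align}
H(S_\theta|Z_a,\Pi_{\theta'})&=o(n)\quad\text{if }a\ge\theta\ge\theta',\label{eq:dec}\\
H(S_\theta|Z_{\theta-1},\Pi_\theta)&\ge nR_\theta-o(n).\label{eq:sec}
\end{align}
Call $(a,b)$ a dyadic pair of level $j$ if $0\le a<b\le2^L$, $b-a=2^j$, and $2^j$ divides $a$. For such a pair, define
\[
S_{(a,b)}\triangleq(S_\theta)_{a<\theta<b},\qquad\Phi(a,b)\triangleq H(S_{(a,b)}|Z_a,\Pi_{a+1}).
\]
At level zero, $\Phi(a,b)=0$. At level $j\ge1$, let $c\triangleq(a+b)/2$. The group $a$ is contained in both the group $c-1$ and the group $c$. We have
\begin{align*}
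\Phi(a,b)&=\Phi(a,c)+H(S_c|S_{(a,c)},Z_a,\Pi_{a+1})+H(S_{(c,b)}|S_{(a,c)},S_c,Z_a,\Pi_{a+1})\\
&\overset{(a)}{\ge}\Phi(a,c)+H(S_c|Z_{c-1},\Pi_{a+1})+H(S_{(c,b)}|Z_c,\Pi_{a+1})-o(n)\\
&\overset{(b)}{\ge}\Phi(a,c)+nR_c+\Phi(c,b)-2\sum_{a<\theta\le c}\mu_\theta-o(n).
\end{align*}
In (a), we condition further on $Z_{c-1}$ and $Z_c$, respectively, and use \eqref{eq:dec} to remove the secrets from the conditioning. In (b), we replace $\Pi_{a+1}$ by $\Pi_c$ and $\Pi_{c+1}$, respectively, and use \eqref{eq:sec}. Each replacement changes the entropy by at most $H(\Pi_{a+1})-H(\Pi_{c+1})=\sum_{a<\theta\le c}\mu_\theta$.

Sum this inequality over all dyadic pairs of levels $1,\dots,L$. Every $\theta\in[1,2^L-1]$ is the midpoint of exactly one pair, and the ranges $a<\theta\le c$ are disjoint within each level. Since $\sum_\theta\mu_\theta=H(\Pi_1)$, we obtain
\[
n\sum_\theta R_\theta\le\Phi(0,2^L)+2L\,H(\Pi_1)+o(n).
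\]
All secrets and messages are functions of $Y^n$, so $\Phi(0,2^L)+H(\Pi_1)\le H(Y^n)=nL$. The right-hand side is thus at most $2L^2n+o(n)$.\hfill$\square$

\section{Proof of Theorem \ref{thm:know}}\label{app:know}
For achievability, assume by symmetry that $j=1$. On each pair of source symbols, write the bits of participant $l$ as $(a_l,b_l)$.

At $t=1$, let $S_1\triangleq a_2\oplus a_L$. Publish $a_1\oplus a_2\oplus a_L\oplus b_L$, and $a_2\oplus a_l$ for $l\in[3,L-1]$. Every group $\{l,L\}$ recovers $S_1$. The maximal unauthorized groups are $\{L\}$ and $[1,L-1]$. Flipping $a_1,\dots,a_{L-1}$ preserves the view of the first, flipping $a_L,b_L$ preserves the view of the second, and both operations flip $S_1$. Hence $S_1$ is uniform given either view.

At $t=2$, let $S_2\triangleq(a_1,b_1)$, and publish $b_1\oplus b_l\oplus b_L$ for $l\in[2,L-1]$. The group $\{1\}$ and every group $\{l,L\}$ recover $S_2$. The maximal unauthorized groups are $\{L\}$ and $[2,L-1]$. The view of the first is preserved by flipping $a_1,\dots,a_{L-1}$, and by flipping $b_1,\dots,b_{L-1}$. The view of the second is preserved by flipping $a_1,a_L$, and by flipping $b_1,a_L,b_L$. In both cases the two bits of $S_2$ can be flipped separately, so $S_2$ is uniform given the view. This achieves $(1/2,1)$.

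For the converse, let $\set P\triangleq[1,L-1]$. The message $M_1$ and the secret $S_1$ are common to all $L-1$ AASs. For $l\in\set P$, the group $\{l,L\}$ is authorized and $\{L\}$ is unauthorized, so \eqref{eq:fano} gives
\[
H(X_l^n|X_L^n,M_1,S_1)\le n-I(X_l^n;S_1|X_L^n,M_1)\le n(1-R_1)+o(n).
\]
Since $\set P$ is unauthorized at $t=1$,
\begin{align}
H(X_{\set P}^n|M_1)&\le H(X_{\set P}^n|M_1,S_1)+o(n)\notag\\
&\le H(X_L^n)+\sum_{l\in\set P}H(X_l^n|X_L^n,M_1,S_1)+o(n)\notag\\
&\le n\big(L-(L-1)R_1\big)+o(n).\label{eq:leaves}
\end{align}
At $t=2$ in the $j$th AAS, $\set P$ is authorized and $\set P\setminus\{j\}$ is unauthorized. Writing $S_{2,j}$ and $M_{2,j}$ for the secret and the message at that step, \eqref{eq:fano} gives
\[
nR_{2,j}-o(n)\le I(S_{2,j};X_j^n|X_{\set P\setminus\{j\}}^n,M_1,M_{2,j})\le H(X_j^n|X_{[1,j-1]}^n,M_1).
\]
Summing over $j\in\set P$ and using the chain rule and \eqref{eq:leaves} proves the theorem.\hfill$\square$

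\end{document}
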